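\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf
A dimension-free Krylov estimate for switching among uniformly elliptic
constant diffusions from a random initial state, with applications to
probabilistic schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\To}{\mathbb T}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\Li}{\mathcal L}
\newcommand{\Ha}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\dv}{\mathop{\mathrm{div}}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
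\newtheorem{algorithm}{Algorithm}

\begin{document}
\maketitle

\begin{abstract}
We study fully nonlinear Hamilton-Jacobi-Bellman equations in dimension $d$
whose diffusion matrix switches among $M$ constant matrices with eigenvalues
in $[1,\kappa]$. We prove a Krylov estimate in $L^p$, with $p$ of order
$\kappa\log M$, in which neither the exponent nor the constant depends on $d$.
It requires a bounded drift and an initial density in the dual Lebesgue
space. For fixed $\kappa>1$, the order $\log M$ is necessary for a constant
independent of $M$. When there is no drift and the rewards are periodic,
bounded and Lipschitz, we deduce that the time discretization of Akian and
Fodjo (2016) converges at rate $h^{1/6}$, in mean over the initial state and
uniformly in $d$. In the same setting, a mean error $\eps$ is reached in
$d^2\exp(C\eps^{-7})$ operations for any $M$ and $\kappa$, and in
$d^2\exp(C\log^2(2/\eps))$ operations for two modes and any $\kappa$, with
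$C$ independent of $d$. The constraint $\kappa\leq 1+2/d$ of the scheme of
Fahim, Touzi and Warin (2011) is not needed.
\end{abstract}

\section{Introduction}\label{sec-int}

Let $T>0$ be a horizon, $\M=\{1,\ldots,M\}$ a set of $M\geq2$ modes, and $\U$
a compact set of continuum controls. The state $\xi_t\in\R^d$ follows
\begin{equation}\label{defxi}
d\xi_t=f^{\mu_t}(\xi_t,u_t)\,dt+\sigma^{\mu_t}dW_t\enspace,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion and the controls
$\mu_t\in\M$, $u_t\in\U$ are progressively measurable. The matrices
$\sigma^m$ are constant, and $a^m:=\sigma^m(\sigma^m)\tp$ satisfies, for some
$\kappa\geq1$,
\begin{equation}\label{ell}
\Id\leq a^m\leq\kappa\,\Id,\qquad m\in\M\enspace.
\end{equation}
A linear change of variable brings any condition $a\leq a^m\leq\kappa a$,
with $a$ positive definite, to this form. The value function is
\[
v(t,x)=\sup_{\mu,u}\E\Big[\int_t^T\ell^{\mu_s}(\xi_s,u_s)\,ds+\psi(\xi_T)
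\;\Big|\;\xi_t=x\Big]\enspace.
\]
The maps $f^m$, $\ell^m$ and $\psi$ are continuous, and Lipschitz in $x$
uniformly in $u$, and $|f^m|\leq b$ in Euclidean norm. Unless stated
otherwise, they are periodic in $x$ with respect to an arbitrary full rank
lattice $\Gamma$, and the torus $\To=\R^d/\Gamma$ carries its uniform
probability measure. Then $v$ is the viscosity solution of
\begin{align}
&-\partial_tv-\Ha(x,Dv,D^2v)=0,\qquad v(T,\cdot)=\psi\enspace,\label{HJB}\\
&\Ha(x,z,X):=\max_{m\in\M,\,u\in\U}
\Big\{\frac12\tr(a^mX)+f^m(x,u)\cdot z+\ell^m(x,u)\Big\}\enspace.\nonumber
\end{align}

Probabilistic schemes for~\eqref{HJB} work at random points which are drawn
without knowing the optimal control. The scheme of Fahim, Touzi and
Warin~\cite{ftw} uses one uncontrolled diffusion. It is monotone under a trace
condition, which~\eqref{ell} guarantees only if $\kappa\leq1+2/d$.
In~\cite{af16}, Akian and Fodjo observed that this may fail already for
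finitely many constant matrices. They proposed to simulate one uncontrolled
diffusion per mode, and to represent the value function by the max-plus
expansions of McEneaney, Kaise and Han~\cite{mkh}. Their later
work~\cite{af18} gives error estimates for monotone time discretizations
without the trace constraint, but these estimates are not uniform in $d$.

When the diffusion matrix is not controlled, the picture is more complete:
Beretti, Do, Fern\'andez-Hern\'andez, Jentzen and Kuckuck~\cite{beretti} solve
a class of gradient-dependent semilinear heat equations at a cost polynomial
in $d$ and $1/\eps$. In that situation, Girsanov's theorem compares the
controlled and uncontrolled processes. With a controlled diffusion matrix,
their laws on paths are in general mutually singular. One then has to know how
much time a controlled process can spend in a region that the sample points
miss. The classical answer is the estimate of Krylov, whose exponent is $d+1$.

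Here, we show that for a random initial state the dimension can be replaced in
this estimate by a multiple of $\kappa\log M$ (Theorem~\ref{th-main}). The
controller chooses among $M$ modes, so the entropy of the mode given the state
is at most $\log M$. The proof shows that concentrating the state at any
spatial scale uses up part of this entropy, and then sums over the scales. We
draw three consequences for periodic problems.
\begin{itemize}
\item A smooth candidate solution of~\eqref{HJB} with the right terminal value
has an $L^p$ error bounded by its $L^p$ residual, with a constant independent
of $d$ (Corollary~\ref{cor-stab}).
\item Without drift and continuum control, and for bounded Lipschitz rewards,
the time discretization of~\cite{af16} has an $L^1$ error $O(h^{1/6})$,
uniformly in $d$ (Theorem~\ref{th-rate}).
\item Under the same assumptions, a mean error $\eps$ is reached with a number
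of samples independent of $d$. This number is exponential in a power of
$1/\eps$ in general, and quasi-polynomial in $1/\eps$ for two modes with any
fixed $\kappa$ (Theorem~\ref{th-cost}).
\end{itemize}
All these errors are averages over the initial state.
Section~\ref{sec-ex} shows that the order $\log M$ is optimal, and that no
dimension-free estimate of this kind holds from a deterministic initial state.
We do not analyze the max-plus space discretization of~\cite{af16}, and we do
not obtain a cost polynomial in $1/\eps$.

\section{The estimate of Krylov}\label{sec-krylov}

Consider, on any filtered probability space, an It\^o process
\begin{equation}\label{ito}
d\xi_t=f_t\,dt+\sigma_t\,dW_t,\qquad |f_t|\leq b,\qquad
\sigma_t\sigma_t\tp=\sum_{m\in\M}\theta^m_ta^m\enspace,
\end{equation}
where $f$, $\sigma$ and $\theta$ are progressively measurable, $\theta_t$ is a
probability vector, and the $a^m$ satisfy~\eqref{ell}. This class contains
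all the processes~\eqref{defxi}. It also contains the models in which the
diffusion matrix depends affinely on $k$ uncertain parameters ranging over a
box, with $M=2^k$.

Krylov's estimate~\cite[Ch.~2]{krylov80} bounds $\E\int_0^T|g(t,\xi_t)|\,dt$
by a constant times the norm of $g$ in $L^p([0,T]\times\R^d)$, for
$p\geq d+1$ and any initial state. The constant depends on $d,p,\kappa,b,T$.
For a set of volume $\eta$, this gives an occupation time of order at most
$\eta^{1/(d+1)}$, which is small only if $\eta$ is exponentially small in $d$.
Fabes and Stroock~\cite{fs} lowered the exponent of the elliptic estimate by
an amount depending on $d$ and $\kappa$.

Estimates in $L^2$ are known in two situations. The first is the Cordes
condition, used for Bellman equations by Smears and S\"uli~\cite{smears}. For
a matrix with half of its eigenvalues equal to $1$ and half equal to $\kappa$,
it requires $\kappa=1+O(d^{-1/2})$. The second is the case of two operators,
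treated by Brezis and Evans~\cite{be} and by Evans and Lenhart~\cite{el}. We
know of no earlier dimension-free estimate for general $M$ and $\kappa$.

\section{The time discretization of Akian and Fodjo}\label{sec-af}

For the results on schemes we restrict the problem as follows.

\smallskip\noindent
{\bf (S)} The drifts vanish, there is no continuum control, and $\psi$ and the
$\ell^m$ are periodic, $1$-Lipschitz and bounded by $1$ in absolute value.
\smallskip

Let $G$ denote a standard Gaussian vector of $\R^d$, and set
\[
\Li^m\phi=\tfrac12\tr(a^mD^2\phi),\qquad
P^m_s\phi(x)=\E\,\phi(x+\sqrt s\,\sigma^mG)\enspace.
\]
We use the same notation for $m=0$, with $\sigma^0=\Id$, and write
$P_s=P^0_s$. Let $h=T/n\leq1$, with $n$ an integer. If the process simulated
for the mode $m$ has diffusion coefficient $\sigma^m$, the scheme
of~\cite{af16} becomes $v^h(T-jh,\cdot)=V_j$, where
\begin{equation}\label{scheme}
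V_0=\psi,\qquad V_{j+1}=\max_{m\in\M}\big(h\ell^m+P^m_hV_j\big),\quad j\geq0
\enspace.
\end{equation}
Under (S), $V_j$ is $(1+jh)$-Lipschitz and bounded by $1+jh$.

Up to the quadrature of the running reward, $v^h$ is the value of the problem
with piecewise constant controls. For such approximations,
Krylov~\cite{krylov99} proved the rate $h^{1/6}$ in sup-norm, and Jakobsen,
Picarelli and Reisinger~\cite{jpr} the rate $h^{1/4}$. Their constants depend
on $d$. Note that one time step moves the state by a distance of order
$\sqrt{dh}$, so that Lipschitz continuity alone says nothing about a step
unless $h\ll1/d$.

\section{Combining the heat flow and the entropy of the mode}\label{sec-main}

We write $\|\cdot\|_p$ for the norm of $L^p(\To)$. For a function of $(t,x)$
we set $\|g\|_{p,T}^p=\frac1T\int_0^T\|g(t,\cdot)\|_p^p\,dt$. Let
\[
\Lambda=2+\log M,\qquad p_0=1+16\kappa\Lambda\enspace.
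\]

\begin{theorem}\label{th-main}
Let $p\geq p_0$, $\delta=1/(p-1)$ and $q=1+\delta$, so that $1/p+1/q=1$. Let
$\xi$ satisfy~\eqref{ito}, and assume that the projection of $\xi_0$ on $\To$
has a density $\rho_0\in L^q(\To)$. Then the projection of $\xi_t$ has a
density $\rho_t$ for almost every $t\in[0,T]$, and
\begin{equation}\label{dens}
\frac1T\int_0^T\|\rho_t\|_q^q\,dt\leq 2e^{1+2q\delta b^2T}\|\rho_0\|_q^q
\enspace.
\end{equation}
Hence, with $C_0=6e^{2b^2T/(p-1)}$, every Borel function $g$ on
$[0,T]\times\To$ satisfies
\begin{equation}\label{kry}
\E\int_0^T|g(t,\xi_t)|\,dt\leq C_0\,T\,\|\rho_0\|_q\,\|g\|_{p,T}\enspace.
\end{equation}
Inequality~\eqref{kry} also holds with $\R^d$ and the Lebesgue measure in
place of $\To$.
\end{theorem}

The proof looks at the joint law of the state and the mode at every spatial
scale. Let $\chi_s$ be the kernel of $P_s$ on $\To$. For $s>0$, define the
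following functions of $(s,t,x)$:
\[
\varrho_m=\E[\theta^m_t\chi_s(x-\xi_t)],\qquad
\varrho=\sum_m\varrho_m,\qquad
\alpha_m=\frac{\varrho_m}{\varrho},\qquad
\gamma=D\log\varrho\enspace.
\]
Thus $\alpha$ is the conditional law of the mode, given the state observed
with a Gaussian noise of variance $s$. Its entropy is
$H=-\sum_m\alpha_m\log\alpha_m$.

For given $t$, either $\varrho_m$ vanishes for all $(s,x)$, in which case $m$
is omitted from all sums, or it is smooth and positive. For $s$ in a compact
subset of $(0,\infty)$, the kernel $\chi_s$ is bounded above and below, and its
derivatives are bounded by a multiple of $\chi_s$. So $\varrho$ is bounded
above and below, and the derivatives of $\varrho_m$ in $(s,x)$ are bounded by a
multiple of $\varrho_m$, uniformly in $t$. This justifies the differentiations
and integrations by parts below.

Let $\beta=1/T+2q\delta b^2$ and
$\langle F\rangle=\int_0^Te^{-\beta t}\int_\To\varrho^qF\,dx\,dt$. We shall
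follow four functions of $s$:
\[
Z=\langle1\rangle,\qquad S=\langle H\rangle,\qquad
I=\langle|\gamma|^2\rangle,\qquad
J=\Big\langle\sum_m\frac{|D\alpha_m|^2}{\alpha_m}\Big\rangle\enspace.
\]
Theorem~\ref{th-main} rests on the two lemmas below. The first is a weighted
form of the Fisher information bound of Bogachev, Krylov and
R\"ockner~\cite{bkr}. The second is a weighted form of de~Bruijn's
identity~\cite{stam}. Following a homogeneous function along the heat flow is
also the principle of the Bellman function method, see~\cite{nv}.

\begin{lemma}\label{lem-time}
For all $s>0$,
\[
\frac{Z}{T}-\|\rho_0\|_q^q\leq\frac{q\delta}{8}\,(2\kappa J-I)\enspace.
\]
\end{lemma}

\begin{lemma}\label{lem-scale}
For all $s>0$,
\[
Z'=-\frac{q\delta}{2}\,I,\qquad S'\geq\frac14J-\delta\Lambda I,\qquad
0\leq S\leq\Lambda Z\enspace.
\]
\end{lemma}

\begin{proof}[Lemma~\ref{lem-time}]
Fix $s$, and let $w=\E[f_t\chi_s(x-\xi_t)]$, so that $|w|\leq b\varrho$. By
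It\^o's formula, $\varrho$ is Lipschitz in $t$. Since the $a^m$ are constant,
for almost every $t$,
\[
\partial_t\varrho=\dv\Big(\frac12\sum_ma^mD\varrho_m-w\Big)\enspace.
\]
Let $F(t)=\int_\To\varrho^q$. We have
$D\varrho_m=\varrho(\alpha_m\gamma+D\alpha_m)$ and
$D\varrho^\delta=\delta\varrho^\delta\gamma$, so an integration by parts gives
\[
F'=-\frac{q\delta}{2}\int_\To\varrho^q\sum_m
\big(\alpha_m\,\gamma\cdot a^m\gamma+\gamma\cdot a^mD\alpha_m\big)
+q\delta\int_\To\varrho^\delta\,\gamma\cdot w\enspace.
\]
By Young's inequality for the scalar product defined by $a^m$, and
by~\eqref{ell},
\[
\alpha_m\,\gamma\cdot a^m\gamma+\gamma\cdot a^mD\alpha_m
\geq\frac{\alpha_m}{2}\gamma\cdot a^m\gamma
-\frac{D\alpha_m\cdot a^mD\alpha_m}{2\alpha_m}
\geq\frac{\alpha_m}{2}|\gamma|^2-\frac{\kappa|D\alpha_m|^2}{2\alpha_m}\enspace.
\]
Using also $b|\gamma|\leq|\gamma|^2/8+2b^2$, we get
\[
\int_0^Te^{-\beta t}F'\,dt\leq
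q\delta\Big(\frac\kappa4J-\frac18I+2b^2Z\Big)\enspace.
\]
The left-hand side equals $e^{-\beta T}F(T)-F(0)+\beta Z$, and
$F(0)=\|P_s\rho_0\|_q^q\leq\|\rho_0\|_q^q$. The choice of $\beta$ gives the
result.
\end{proof}

\begin{proof}[Lemma~\ref{lem-scale}]
If $m$ is drawn with law $\alpha$, the variable $-\log\alpha_m$ exceeds $y$
with probability at most $\min(1,Me^{-y})$. Therefore
\begin{equation}\label{varent}
H^2\leq\sum_m\alpha_m\log^2\alpha_m\leq(\log M)^2+2\log M+2\leq\Lambda^2
\enspace,
\end{equation}
which gives the bounds on $S$.

Each $\varrho_m$ solves $\partial_s\varrho_m=\frac12\Delta\varrho_m$. So, for a
smooth function $\Psi$ of the vector $(\varrho_m)_m$,
\begin{equation}\label{flow}
\frac{d}{ds}\int_\To\Psi=-\frac12\sum_{i=1}^d\int_\To
\Psi''\big[(\partial_i\varrho_m)_m,(\partial_i\varrho_m)_m\big]\enspace.
\end{equation}
The choice $\Psi=\varrho^q$ gives the formula for $Z'$.

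Now take $\Psi=\varrho^qH=-\varrho^\delta\mathcal E$, where
$\mathcal E=\sum_m\varrho_m\log\varrho_m-\varrho\log\varrho=-\varrho H$.
Denote by a dot the derivative along a straight line with direction
$(\dot\varrho_m)_m$, and let $c=\dot\varrho/\varrho$. Then
$\dot\varrho_m=\varrho(c\alpha_m+\dot\alpha_m)$ and $\sum_m\dot\alpha_m=0$, so
\[
\dot{\mathcal E}=\varrho\Big(-cH+\sum_m\dot\alpha_m\log\alpha_m\Big),\qquad
\ddot{\mathcal E}=\sum_m\frac{\dot\varrho_m^2}{\varrho_m}
-\frac{\dot\varrho^2}{\varrho}
=\varrho\sum_m\frac{\dot\alpha_m^2}{\alpha_m}\enspace.
\]
The first two derivatives of $\varrho^\delta$ are $\delta c\varrho^\delta$ and
$\delta(\delta-1)c^2\varrho^\delta$. Hence
\[
-\ddot\Psi=\varrho^q\Big(\sum_m\frac{\dot\alpha_m^2}{\alpha_m}
+2\delta c\sum_m\dot\alpha_m\log\alpha_m-q\delta Hc^2\Big)\enspace.
\]
By the Cauchy-Schwarz inequality and~\eqref{varent},
\[
\Big|2\delta c\sum_m\dot\alpha_m\log\alpha_m\Big|
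\leq\frac12\sum_m\frac{\dot\alpha_m^2}{\alpha_m}+2\delta^2\Lambda^2c^2\enspace.
\]
Inserting this in~\eqref{flow} and integrating in $t$, we obtain
$S'\geq J/4-\delta\Lambda(\delta\Lambda+q/2)I$. Finally
$\delta\Lambda\leq1/16$ and $q\leq33/32$, so $\delta\Lambda+q/2\leq1$.
\end{proof}

\begin{proof}[Theorem~\ref{th-main}]
Let $A=T\|\rho_0\|_q^q$, and note that $A\geq T$. We claim that
$Z(s_0)\leq2A$ for all $s_0>0$. We may assume $Z(s_0)>A$. The function $Z$ is
continuous and nonincreasing. As $s\to\infty$, $\chi_s$ tends uniformly to $1$,
so $Z(s)$ tends to $\int_0^Te^{-\beta t}dt<A$. Hence $Z(s_1)=A$ for some
$s_1>s_0$.

On $[s_0,s_1]$ we have $Z\geq A$, so Lemma~\ref{lem-time} gives
$J\geq I/(2\kappa)$. Since $\delta\Lambda\leq1/(16\kappa)$,
Lemma~\ref{lem-scale} then gives
\[
S'\geq\frac{I}{16\kappa}=-\frac{Z'}{8q\delta\kappa}
\qquad\text{on }[s_0,s_1]\enspace.
\]
Integrating, we get
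\[
Z(s_0)-A\leq8q\delta\kappa\,S(s_1)\leq8q\delta\kappa\Lambda A
\leq\frac q2A\leq A\enspace,
\]
which proves the claim.

For each $t$, the norm $\|\varrho(s,t,\cdot)\|_q$ increases as $s$ decreases to
$0$. By the claim and monotone convergence, its limit is finite for almost
every $t$. For such $t$, weak compactness in $L^q$ shows that the projection of
$\xi_t$ has a density, whose norm is at most this limit. This
proves~\eqref{dens}, and~\eqref{kry} follows from H\"older's inequality.

On $\R^d$, suppose first that $\rho_0$ and $g$ have compact supports. Take
$\Gamma=R\Z^d$, with $R$ so large that the supports lie in one cell, and
apply~\eqref{kry} to the periodization of $|g|$. Normalizing the measure
multiplies $\|\rho_0\|_q$ by $R^{d/p}$ and $\|g\|_{p,T}$ by $R^{-d/p}$, so the
product is unchanged. The general case follows by conditioning on
$\{|\xi_0|\leq k\}$, truncating $g$, and using monotone convergence.
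\end{proof}

We now return to~\eqref{HJB}. The residual of a function
$\phi\in C^{1,2}([0,T]\times\To)$ is
$R_\phi=\partial_t\phi+\Ha(x,D\phi,D^2\phi)$. The next result shows that the
residual can be tested at uniform random points, as is done in regression
methods such as~\cite{dgm}.

\begin{corollary}\label{cor-stab}
Consider the periodic problem of Section~\ref{sec-int}, and let $p\geq p_0$.

(i) For all $\phi\in C^{1,2}([0,T]\times\To)$,
\[
\|\phi(0,\cdot)-v(0,\cdot)\|_p\leq
\|\phi(T,\cdot)-\psi\|_\infty+2C_0T\|R_\phi\|_{p,T}\enspace.
\]

(ii) Let $\V$ be a finite set of such functions, with $\phi(T,\cdot)=\psi$ and
$|R_\phi|\leq B$ for all $\phi\in\V$. Let $\eps>0$ and $\eta\in(0,1)$. Let
$\hat\phi\in\V$ minimize the sum of $|R_\phi|^p$ over
$N\geq(B/\eps)^p\log(2\#\V/\eta)$ independent uniform points of
$[0,T]\times\To$. Then, with probability at least $1-\eta$,
\[
\|\hat\phi(0,\cdot)-v(0,\cdot)\|_p\leq
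4C_0T\Big(\min_{\phi\in\V}\|R_\phi\|_{p,T}+\eps\Big)\enspace.
\]
\end{corollary}

\begin{proof}
(i) Let $z=v(0,\cdot)-\phi(0,\cdot)$ and $z_T=\|\phi(T,\cdot)-\psi\|_\infty$.
Let $\xi_0$ have a density $\rho_0\in L^q(\To)$. The payoff is continuous in
the initial state, uniformly in the controls. Pasting nearly optimal controls
on a fine partition of $\To$, we see that $\int v(0,\cdot)\rho_0$ is the
supremum of the expected payoffs.

By It\^o's formula, every expected payoff is at most
$\int\phi(0,\cdot)\rho_0+z_T+\E\int_0^T|R_\phi(t,\xi_t)|\,dt$. Conversely, on
a time grid, choose at each node a maximizer in $\Ha(\xi_t,D\phi,D^2\phi)$ and
keep it until the next node. By uniform continuity, the expected payoff of this
control is at least
$\int\phi(0,\cdot)\rho_0-z_T-\E\int_0^T|R_\phi(t,\xi_t)|\,dt-o(1)$ as the mesh
tends to $0$. By~\eqref{kry},
\[
\int_\To(\pm z-z_T)\rho_0\leq C_0T\|\rho_0\|_q\|R_\phi\|_{p,T}\enspace.
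\]
Taking $\rho_0$ proportional to $(\pm z-z_T)_+^{p-1}$, when this function is
not zero, gives $\|(\pm z-z_T)_+\|_p\leq C_0T\|R_\phi\|_{p,T}$. This proves (i).

(ii) Let $y_\phi$ and $\hat y_\phi$ be the mean and the empirical mean of
$Y=|R_\phi/B|^p\in[0,1]$. By convexity, $\E e^{Y}\leq e^{2y_\phi}$ and
$\E e^{-Y}\leq e^{-y_\phi/2}$. Set $\zeta=(\eps/B)^p$. By Markov's inequality
and a union bound, with probability at least $1-\eta$ we have
$\hat y_\phi\leq2y_\phi+\zeta$ and $y_\phi\leq2\hat y_\phi+2\zeta$ for all
$\phi\in\V$. Then $y_{\hat\phi}\leq4(\min_\phi y_\phi+\zeta)$, and we conclude
by (i).
\end{proof}

In (ii), the dimension affects the sample size only through $B$ and
$\log\#\V$. The bound is useful only if $\V$ contains a good approximation of
$v$. The results of the next two sections need no such hypothesis.

\section{Convergence of the time discretization}\label{sec-rate}

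From now on, $C$ denotes quantities of the form $c\,(\kappa\Lambda)^{c'}$,
where $c$ depends only on $T$ and $c'$ is an absolute constant. They may change
from line to line, and they depend neither on $d$ nor on $\Gamma$.

\begin{theorem}\label{th-rate}
Under~\eqref{ell} and (S), the scheme~\eqref{scheme} satisfies
\[
\|v^h(0,\cdot)-v(0,\cdot)\|_1\leq C\,h^{1/6}\enspace.
\]
\end{theorem}

We follow the regularization argument of~\cite{krylov99}. The difference is
that consistency errors are measured in a Lebesgue norm, where they do not
depend on $d$, and Theorem~\ref{th-main} takes the place of the comparison
principle. Fix
\[
r=1+10(p_0-1)\enspace.
\]
Since $(M+1)^{1/r}\leq2$, a maximum of at most $M+1$ functions has an $L^r$
norm at most twice the largest of their norms.

We need two lemmas. The second one concerns the law of $\xi_t$ at a fixed time,
which may be singular~\cite{fk} and is not covered by~\eqref{dens}.

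\begin{lemma}\label{lem-heat}
Let $\phi$ be periodic and $1$-Lipschitz, $0\leq m\leq M$, $s>0$ and
$k\in\{1,2\}$. Then
\[
\|P^m_s\phi-\phi\|_r\leq C\sqrt s,\qquad
\|(\Li^m)^kP_s\phi\|_r\leq Cs^{1/2-k}\enspace.
\]
Moreover, the operator $(\Li^m)^kP_s$ has norm at most $Cs^{-k}$ on $L^r(\To)$.
\end{lemma}

\begin{lemma}\label{lem-fixed}
Let $\xi$ satisfy~\eqref{ito} on $[0,T+2]$ with $b=0$, and let $\xi_0$ be
uniform on $\To$. Let $\phi$ be periodic and $1$-Lipschitz, $t\in[0,T+2]$ and
$s>0$. If $t\leq s$ or $\|\phi\|_r\leq\sqrt s$, then
\[
\Big|\E\,\phi(\xi_t)-\int_\To\phi\Big|\leq Cs^{2/5}\enspace.
\]
\end{lemma}

\begin{proof}[Lemma~\ref{lem-heat}]
By approximation, we may assume that $\phi$ is smooth. Let $X$ be uniform on
$\To$ and independent of $G$. We have
\[
\phi(X+\sqrt s\sigma^mG)-\phi(X)
=\sqrt s\int_0^1D\phi(X+\tau\sqrt s\sigma^mG)\cdot\sigma^mG\,d\tau\enspace.
\]
For each $\tau$, the pair $(X+\tau\sqrt s\sigma^mG,G)$ has the law of $(X,G)$.
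Given $X$, the variable $D\phi(X)\cdot\sigma^mG$ is centered Gaussian with
variance at most $\kappa$. By Minkowski's inequality, the left-hand side has
$L^r$ norm at most $\sqrt{\kappa rs}$. This gives the first bound.

By a theorem of Stein (\cite[Ch.~III]{stein}, see
also~\cite[Th.~1.4.2]{davies}), a symmetric Markov semigroup extends, on $L^r$
with $r\geq2$, to a holomorphic family of contractions in the sector
$|\arg z|<\pi/r$. Cauchy's formula then bounds the norm of $\Li^mP^m_\tau$ by
$1/(\tau\sin(\pi/r))\leq r/\tau$. Since $a^m\leq\kappa\,\Id$, the operator
$P_s$ is the product of $P^m_{s/\kappa}$ and of a Gaussian convolution. So
$(\Li^m)^kP_s=(\Li^mP_{s/k})^k$ has norm at most $(k\kappa r/s)^k$, which is
the last assertion.

For the second bound, apply $(\Li^m)^k$ to the telescoping series
\[
P_s\phi-\int_\To\phi=\sum_{j\geq0}P_{2^js}\big(\phi-P_{2^js}\phi\big)\enspace.
\]
By the two bounds just proved, the $j$th term then has norm at most
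$C(2^js)^{1/2-k}$.
\end{proof}

\begin{proof}[Lemma~\ref{lem-fixed}]
Apply~\eqref{dens} on $[0,T+2]$ with $p=p_0$. The conjugate exponent of $r$ is
then $1+\delta/10$. If $\mathcal I\subset[0,T+2]$ is an interval of length
$\tau$, then $\rho_\lambda(x)\,dx\,d\lambda/\tau$ is a probability measure on
$\To\times\mathcal I$, and Jensen's inequality gives
\[
\frac1\tau\int_{\mathcal I}\int_\To\rho^{1+\delta/10}
\leq\Big(\frac1\tau\int_{\mathcal I}\int_\To\rho^{1+\delta}\Big)^{1/10}
\leq\Big(\frac{2e(T+2)}{\tau}\Big)^{1/10}\enspace.
\]
The last quantity is at least $1$. So H\"older's inequality yields
\begin{equation}\label{window}
\E\int_{\mathcal I}|g(\lambda,\xi_\lambda)|\,d\lambda
\leq C\tau^{9/10}\sup_{\lambda\in\mathcal I}\|g(\lambda,\cdot)\|_r\enspace.
\end{equation}
Apply It\^o's formula to $P_{t-\lambda}\phi(\xi_\lambda)$ up to a time $t'<t$,
and let $t'$ tend to $t$. This gives
\[
\Big|\E\,\phi(\xi_t)-\int_\To\phi\Big|
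\leq\E\int_0^tg(\lambda,\xi_\lambda)\,d\lambda,\qquad
g(\lambda,\cdot):=2\max_{0\leq m\leq M}|\Li^mP_{t-\lambda}\phi|\enspace.
\]
Split $[0,t)$ into the intervals where $\tau<t-\lambda\leq2\tau$, for
$\tau=t/2,t/4,\ldots$. On such an interval, Lemma~\ref{lem-heat} gives
$\|g(\lambda,\cdot)\|_r\leq C\tau^{-1}\min(\|\phi\|_r,\sqrt\tau)$. Under
either hypothesis, this minimum is at most $\min(\sqrt s,\sqrt\tau)$.
By~\eqref{window}, the total is at most
\[
C\sum_\tau\tau^{-1/10}\min(\sqrt s,\sqrt\tau)\leq Cs^{2/5}\enspace.
\]
\end{proof}

\begin{proof}[Theorem~\ref{th-rate}]
Throughout the proof, $\xi_0$ is uniform on $\To$. Let
$k=\lceil h^{-7/12}\rceil$ and $s=kh$. Then $h^{5/12}\leq s\leq2h^{5/12}$, so
that $h/s^2$ and $s^{2/5}$ are both at most $2h^{1/6}$.

\emph{An approximate supersolution.} For $0\leq j\leq n$, let
\[
\Phi_j=\frac1k\sum_{i=0}^{k-1}P_sV_{j+i}\enspace.
\]
The operator $P_s$ is monotone and commutes with $P^m_h$. So~\eqref{scheme}
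gives $\Phi_{j+1}\geq hP_s\ell^m+P^m_h\Phi_j$ for every $m\in\M$. Define
$\phi(T-jh,\cdot)=\Phi_j$, and interpolate linearly in time. At
$t=T-(j+\lambda)h$, with $0<\lambda<1$, we get
\[
\partial_t\phi+\Li^m\phi+\ell^m\leq
\Big(\Li^m\Phi_j-\frac{P^m_h\Phi_j-\Phi_j}{h}\Big)
+\frac\lambda k\Li^mP_s(V_{j+k}-V_j)+(\ell^m-P_s\ell^m)\enspace.
\]
We bound the three terms in $L^r$ by Lemma~\ref{lem-heat}. By Taylor's formula,
the first has norm at most $\frac h2\|(\Li^m)^2\Phi_j\|_r\leq Chs^{-3/2}$. The
second has norm at most $C/(ks)=Ch/s^2$, since $V_j$ and $V_{j+k}$ are bounded
by $T+3$. The third has norm at most $C\sqrt s$. Hence
$\|(R_\phi)_+\|_{r,T}\leq Ch^{1/6}$. By It\^o's formula and~\eqref{kry} with
$p=r$, every control satisfies
\begin{equation}\label{up}
\E\Big[\int_0^T\ell^{\mu_t}(\xi_t)\,dt+\psi(\xi_T)\Big]
\leq\int_\To\Phi_n+\E\,(\psi-\Phi_0)(\xi_T)+Ch^{1/6}\enspace.
\end{equation}

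\emph{The final time.} Using always the mode $1$, we see that
$V_i\geq P^1_{ih}\psi-ih$. Hence $\psi-\Phi_0\leq s+z$, where
\[
z=\frac1k\sum_{i=0}^{k-1}\big(\psi-P_sP^1_{ih}\psi\big)\enspace.
\]
The function $z$ is $2$-Lipschitz and has mean zero, and
$\|z\|_r\leq C\sqrt s$ by Lemma~\ref{lem-heat}. Lemma~\ref{lem-fixed}, applied
to $z/C$, gives $\E\,(\psi-\Phi_0)(\xi_T)\leq Cs^{2/5}$.

\emph{The initial time.} Let $i<k$. Use on $[0,ih]$ the piecewise constant
feedback control which attains the maxima defining $V_{n+i},\ldots,V_{n+1}$.
By Lemma~\ref{lem-fixed} with $t=ih\leq s$,
\[
\int_\To V_{n+i}\leq ih+\E\,V_n(\xi_{ih})\leq\int_\To V_n+Cs^{2/5}\enspace.
\]
Averaging over $i$ gives the same bound for $\int_\To\Phi_n$. Taking the
supremum over the controls in~\eqref{up}, we obtain
\begin{equation}\label{up2}
\int_\To\big(v(0,\cdot)-V_n\big)\leq Ch^{1/6}\enspace.
\end{equation}

\emph{The lower bound.} Let $w(x)\leq v(0,x)$ be the payoff, in continuous time
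and from the state $x$, of the piecewise constant feedback control which
attains the maxima defining $V_n,\ldots,V_1$. It differs from $V_n(x)$ only
through the quadrature of the running reward. Thus, along this control,
\[
\|w-V_n\|_1\leq\sum_{j=0}^{n-1}\int_0^h\E\,z_\tau(\xi_{jh})\,d\tau,\qquad
z_\tau:=\max_{m\in\M}|\ell^m-P^m_\tau\ell^m|\enspace.
\]
The function $z_\tau$ is $2$-Lipschitz and $\|z_\tau\|_r\leq C\sqrt h$. So
Lemma~\ref{lem-fixed} gives $\|w-V_n\|_1\leq Ch^{2/5}$. Since
$w\leq v(0,\cdot)$,
\[
\|v(0,\cdot)-V_n\|_1\leq\int_\To\big(v(0,\cdot)-V_n\big)+2\|w-V_n\|_1\enspace,
\]
and the theorem follows from~\eqref{up2}.
\end{proof}

\section{Probabilistic algorithms}\label{sec-algo}

By Theorem~\ref{th-rate}, the number of time steps can be chosen independently
of $d$. It remains to compute $V_n$. We count as one operation an arithmetic
operation, a comparison, the drawing of a scalar Gaussian variable or of a
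uniform mode, or an evaluation of $\psi$ or $\ell^m$. The \emph{mean error} of
a randomized algorithm returning $\hat v(x)$ on the input $x$ is
$\int_\To\E|\hat v(x)-v(0,x)|\,dx$. Set
\[
\vartheta=\frac{\kappa-1}{\kappa+1}\quad\text{if }M=2,\qquad
\vartheta=(\kappa-1)\sqrt M\quad\text{if }M\geq3\enspace.
\]

\begin{theorem}\label{th-cost}
Assume~\eqref{ell} and (S), and let $\eps\in(0,1)$.

(i) For all $M$ and $\kappa$, a mean error at most $\eps$ is obtained with at
most $d^2\exp(C\eps^{-7})$ operations.

(ii) If $\vartheta<1$, in particular if $M=2$, a mean error at most $\eps$ is
obtained with at most $d^2\exp(C'\log^2(2/\eps))$ operations, where $C'$
depends only on $T$, $\kappa$ and $M$.

In both cases the number of evaluations of the rewards is bounded independently
of $d$.
\end{theorem}

The bound (i) is free of the curse of dimensionality in the sense of
McEneaney~\cite{mce07}: it is polynomial in $d$, with a fixed degree, but
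exponential in the accuracy. It is obtained by the nested sampling of Kearns,
Mansour and Ng~\cite{kmn}. For (ii) we use the following algorithm, which
simulates only an uncontrolled process with uniformly random modes. The
contraction behind it is a discrete counterpart of the $L^2$ theory
of~\cite{be,el}.

\noindent\hrulefill
\begin{algorithm}\label{algo}\

\noindent\emph{Input:} A state $x$ and integers $n,N,K$. Set $h=T/n$ and
$B=1+T$.

\noindent\emph{Output:} The average of $N$ calls of $U^K_n(x)$, where the
procedures $U^i_j$ and $Y^i_j$ are defined below. Every call uses new
independent random variables.

\noindent$\bullet$ \emph{Initialization:} $Y^0_j$ returns $0$, for
$0\leq j<n$.

\noindent$\bullet$ For $i=0,1,\ldots$ define the following two procedures.

(1) $U^i_j(x)$, for $0\leq j\leq n$. Simulate $X_0=x$ and
$X_{l+1}=X_l+\sqrt h\,\sigma^{m_l}G_l$ for $0\leq l<j$, with independent
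uniform modes $m_l$ and standard Gaussian vectors $G_l$. Return
\[
\psi(X_j)+\sum_{l=0}^{j-1}Y^i_{j-1-l}(X_l)\enspace.
\]

(2) $Y^{i+1}_j(x)$, for $0\leq j<n$. For each $m\in\M$, let $A^m$ be the
average of $N$ independent copies of $U^i_j(x+\sqrt h\,\sigma^mG)$. Let
$\bar A=\frac1M\sum_mA^m$. Return the projection on $[-2B,2B]$ of
\[
\max_{m\in\M}\big(h\ell^m(x)+A^m-\bar A\big)\enspace.
\]
\end{algorithm}
\hrulefill

\begin{proof}[Theorem~\ref{th-cost}]
By Theorem~\ref{th-rate}, we can choose $n\leq C\eps^{-6}$ such that
$\|V_n-v(0,\cdot)\|_1\leq\eps/2$. We have $|V_j|\leq B=1+T$ for $j\leq n$. One
simulated time step costs $O(d^2)$ operations.

(i) Let $\hat V_0=\psi$. Compute $\hat V_{j+1}(x)$ from~\eqref{scheme},
replacing each $P^m_hV_j(x)$ by the average of $N$ independent copies of
$\hat V_j(x+\sqrt h\,\sigma^mG)$. Let $\mathcal D_j=|\hat V_j-V_j|$, and let
$x_{m,l}$ be the sampled points. Then
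\[
\mathcal D_{j+1}(x)\leq
\max_m\Big(|\zeta_m|+\frac1N\sum_{l=1}^N\mathcal D_j(x_{m,l})\Big),\qquad
\zeta_m:=\frac1N\sum_{l=1}^NV_j(x_{m,l})-P^m_hV_j(x)\enspace.
\]
For $\lambda>0$, Hoeffding's lemma gives
$\E e^{\lambda|\zeta_m|}\leq2e^{\lambda^2B^2/(2N)}$. We take exponentials,
bound the maximum by a sum, condition on the $x_{m,l}$ and use the convexity of
the exponential. This gives
\[
\sup_x\E e^{\lambda\mathcal D_{j+1}(x)}\leq
2Me^{\lambda^2B^2/(2N)}\sup_x\E e^{\lambda\mathcal D_j(x)}\enspace.
\]
By Jensen's inequality and optimization in $\lambda$,
$\E\,\mathcal D_n(x)\leq nB\sqrt{2\log(2M)/N}$. This is at most $\eps/2$ for
$N=\lceil8n^2B^2\log(2M)/\eps^2\rceil$. The cost is $O(d^2(MN)^n)$, and
$n\log(MN)\leq C\eps^{-7}$.

(ii) Let $\bar P=\frac1M\sum_{m\in\M}P^m_h$ and $Q^m=P^m_h-\bar P$. For a
sequence $y=(y_j)_{0\leq j<n}$ in $L^2(\To)$, set
\[
\|y\|^2=\sum_j\|y_j\|_2^2,\qquad
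F_j[y]=\bar P^j\psi+\sum_{l=0}^{j-1}\bar P^ly_{j-1-l},\qquad
\Theta_j[y]=\max_{m\in\M}\big(h\ell^m+Q^mF_j[y]\big)\enspace.
\]
The sequence $y^*_j=V_{j+1}-\bar PV_j$ satisfies $|y^*_j|\leq2B$,
$F_j[y^*]=V_j$ and $\Theta[y^*]=y^*$.

We claim that $\Theta$ is $\vartheta$-Lipschitz. On the character
$e^{\mathrm i\omega\cdot x}$, the operator $P^m_h$ acts by the factor $1-x_m$,
where $x_m=1-\exp(-h\,\omega\cdot a^m\omega/2)\in[0,1)$. If $\omega=0$, then
$Q^m$ acts by $0$. Otherwise, \eqref{ell} and the concavity of
$\tau\mapsto1-e^{-\tau}$ give $0<x_m\leq\kappa x_{m'}$ for all $m,m'$. Let
$\bar x$ be the average of the $x_m$. At the frequency $\omega$, the linear
part of $y\mapsto(Q^mF_j[y])_j$ is a convolution in $j$, whose kernel has
$\ell^1$ norm at most
\[
|x_m-\bar x|\sum_{l\geq0}(1-\bar x)^l=\frac{|x_m-\bar x|}{\bar x}\enspace.
\]
This is at most $\kappa-1$, and at most $(\kappa-1)/(\kappa+1)$ if $M=2$. By
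Young's inequality and Plancherel's theorem, these numbers bound the norm of
the linear part. If $M=2$, then $Q^2=-Q^1$ and the claim follows. If $M\geq3$,
it follows by bounding a maximum over $m$ by the $\ell^2$ norm in $m$.

Let $y^i_j(x)=\E\,Y^i_j(x)$. A call of $U^i_j(x)$ has expectation
$F_j[y^i](x)$ and is bounded by $3nB$. So $A^m-\bar A$ has expectation
$Q^mF_j[y^i](x)$, and the variances of these $M$ variables sum to at most
$M(3nB)^2/N$. The projection does not increase the distance to $y^*_j(x)$.
Therefore, pointwise,
\[
|y^{i+1}_j-y^*_j|\leq|\Theta_j[y^i]-\Theta_j[y^*]|+3nB\sqrt{M/N}\enspace.
\]
Since $\|y^0-y^*\|\leq2B\sqrt n$, we deduce
\[
\|y^K-y^*\|\leq2B\sqrt n\,\vartheta^K
+\frac{3n^{3/2}B\sqrt{M/N}}{1-\vartheta}\enspace.
\]
The output $\hat v$ of Algorithm~\ref{algo} thus satisfies
\[
\int_\To\E|\hat v-V_n|\leq\sqrt n\,\|y^K-y^*\|+\frac{3nB}{\sqrt N}
\leq2Bn\,\vartheta^K+\frac{6n^2B\sqrt{M/N}}{1-\vartheta}\enspace.
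\]
This is at most $\eps/2$ for
\[
K=\Big\lceil\frac{\log(8Bn/\eps)}{1-\vartheta}\Big\rceil,\qquad
N=\Big\lceil M\Big(\frac{24n^2B}{(1-\vartheta)\eps}\Big)^2\Big\rceil\enspace.
\]
A call of $Y^{i+1}_j$ simulates at most $MNn$ time steps and makes at most
$MNn$ calls of the procedures $Y^i$. So the cost is $O(d^2(MNn)^{K+1})$. Both
$K$ and $\log(MNn)$ are $O(\log(2/\eps))$, with constants depending only on
$T$, $\kappa$ and $M$.
\end{proof}

\section{Examples}\label{sec-ex}

We first show that the exponent of Theorem~\ref{th-main} has the right order in
$M$.

\begin{proposition}\label{prop-sharp}
Let $\kappa>1$ and $\Gamma=\Z^d$. Let the $a^m$ be the $M=2^d$ diagonal
matrices with entries in $\{1,\kappa\}$. Assume that, for some
$p\in(1,\infty)$, inequality~\eqref{kry} holds for $b=0$ and $\rho_0=1$ with a
constant $C_0$ independent of $T$. Then $C_0\geq M^{c/p}$, where $c>0$ depends
only on $\kappa$.
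\end{proposition}

\begin{proof}
Let $a$ be the $1$-periodic function equal to $1$ on $[0,1/2)$ and to $\kappa$
on $[1/2,1)$. Take as coordinates of $\xi$ independent time-changed Brownian
motions with generator $\frac12a(x)\partial_x^2$. Then $\xi$
satisfies~\eqref{ito}. The law of each coordinate on the circle converges in
total variation to the probability density $\nu$ proportional to $1/a$. Apply
\eqref{kry} to $g=(\nu^{\otimes d})^{q-1}$ and let $T\to\infty$. We get
$C_0\geq\|\nu\|_q^d$. By Jensen's inequality,
$\|\nu\|_q\geq\exp(\frac1p\int\nu\log\nu)$. The integral is positive because
$\nu$ is not constant.
\end{proof}

Next, we consider a deterministic initial state in $\R^d$. No choice of the
sampling measure gives a dimension-free estimate in that case, already for two
modes. For piecewise constant controls, however, one uncontrolled process still
dominates all the controlled ones, with a loss polynomial in the number of
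steps for fixed $M$. The argument indexes the law of the state by the time
spent in each mode, as in the theory of multi-armed bandits~\cite{mandelbaum}.

\begin{proposition}\label{prop-point}
Let $\xi_0=0\in\R^d$ and $b=0$.

(i) Let $M=2$, $a^1=\Id$ and $a^2=\kappa\,\Id$, with $\kappa>1$. For every
probability measure $\nu$ on $[0,T]\times\R^d$, there exist a Borel set $A$ and
a process~\eqref{ito} such that
\[
\nu(A)\leq\frac{4\kappa}{(\kappa-1)\sqrt d},\qquad
\E\int_0^T1_A(t,\xi_t)\,dt\geq\frac T2\enspace.
\]

(ii) Let the $a^m$ be arbitrary positive semidefinite matrices. Draw a
probability vector on $\M$ uniformly, and then draw the modes of the successive
steps of length $h$ independently from this vector. Let $\nu_j$ be the law of
the resulting process at time $jh$. Then, for every control $\mu$ which is
constant on each step, the law of $\xi_{jh}$ is at most
$\binom{j+M-1}{M-1}\nu_j$.
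\end{proposition}

\begin{proof}
(i) There are at least $(\kappa-1)\sqrt d/(4\kappa)$ numbers $c\in[1,\kappa]$
of the form $1+4\kappa i/\sqrt d$, with $i$ an integer. The corresponding sets
\[
A_c=\Big\{(t,x):\;t>0,\;
\Big|\frac{|x|^2}{dt}-c\Big|<\frac{2\kappa}{\sqrt d}\Big\}
\]
are disjoint, so one of them satisfies the first inequality. For
$\xi=\sqrt c\,W$, the variable $|\xi_t|^2/(dt)$ has mean $c$ and variance
$2c^2/d$. The second inequality follows from Chebyshev's inequality.

(ii) Let $\Sigma_j$ be the sum of the operators
$P^1_{i_1h}\cdots P^M_{i_Mh}$ over all nonnegative integers with
$i_1+\cdots+i_M=j$. These operators commute, so
$P^m_h\Sigma_lg\leq\Sigma_{l+1}g$ for all $m$ and all bounded Borel functions
$g\geq0$. Hence $(\Sigma_{j-l}g(\xi_{lh}))_{0\leq l\leq j}$ is a
supermartingale, and $\E\,g(\xi_{jh})\leq\Sigma_jg(0)$. For the uncontrolled
process, the vector of the numbers of steps spent in each mode is uniform among
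its $\binom{j+M-1}{M-1}$ possible values. So
$\Sigma_jg(0)=\binom{j+M-1}{M-1}\int g\,d\nu_j$.
\end{proof}

We do not know whether the cost in Theorem~\ref{th-cost}(ii) can be obtained
for three or more modes with arbitrary $\kappa$, or at a prescribed initial
state.

\end{document}
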